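# THE MINIMAX RATE OF ISO-DEPTH LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iso-depth scores an observation by its halfspace depth in the intrinsic coordinates of an unknown $d$-dimensional manifold that is isometric to a convex set. The available out-of-sample error bound is $(\log n/n)^{2/(3d)}+(\log n/n)^{1/(d+2)}$, conditional on a network approximation assumption.

Under the same geometric and sampling assumptions, we construct an estimator whose uniform error is of order $n^{-1/2}+(n\log n)^{-2/d}$. This rate is minimax up to a constant factor when $d\le4$, and when $d\ge5$ and the ambient dimension is at least $4d^2$. The geometric term is smaller than the squared sample spacing, which is the order of the best published coordinate bounds. The gain comes from signed nearest-neighbor weights that imitate a sample of size $n\log n$. Perturbations of size $q$ away from the manifold add a term of order $q$, and this term is also sharp.

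## 1 INTRODUCTION

A point on a folded surface can be peripheral along the surface while lying near the middle of the data cloud. Anonymous (2027) proposes to detect such points by Iso-depth, the halfspace depth of Tukey (1975) in intrinsic coordinates. That paper estimates the coordinates by ISOMAP (Tenenbaum et al., 2000) and fits a neural network to the resulting depths. Its main result, Theorem 4, bounds the root mean square error at a new observation by
$$O_p\left\{\left(\frac{\log n}{n}\right)^{2/(3d)}+\left(\frac{\log n}{n}\right)^{1/(d+2)}\right\}.\tag{1}$$
We ask how accurately any method can learn this score.

Earlier work on the geometry gives a natural benchmark. Bernstein et al. (2000) prove that graph distances approximate geodesic distances. Arias-Castro et al. (2020) bound the coordinate error of ISOMAP by the order of the covering radius of the sample. The closest result is due to Arias-Castro & Chau (2020), who reconstruct the surface and obtain the squared covering radius. Under i.i.d. sampling this is $(\log n/n)^{2/d}$. Aamari et al. (2023) obtain the same order for distances on closed $C^2$ manifolds. The last two papers also prove lower bounds. One concerns a deterministic design, and the other concerns relative error, including that of arbitrarily close pairs. Neither determines the rate for depth under random sampling.

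We show that the rate is
$$n^{-1/2}+(n\log n)^{-2/d}.$$
The upper bound is uniform over the manifold, and its constant does not depend on the ambient dimension $p$. The lower bound holds already for mean absolute error, provided $d\le4$ or $p\ge4d^2$. Thus unknown geometry has no cost in rate through dimension four. For $d\ge4$, the exponent in (1) is tripled.

The estimator refines ISOMAP coordinates by estimating the energies of nearly geodesic curves. Only the bias of the estimated points on a curve needs to be small, because their fluctuations average out. We reduce this bias by extrapolation. The passage from $n$ to $n\log n$ observations is familiar from unseen-species problems (Orlitsky et al., 2016; Wu & Yang, 2019), where Laguerre polynomials have also been used (Jana et al., 2020). Samworth (2012) uses negative neighbor weights to exploit higher smoothness. Our weights need no smoothness of the density.

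The lower bound must hide a global change of coordinates while keeping the manifold exactly flat and the density bounded below. We combine the moment matching of Wu & Yang (2019) with a multiscale construction on a lattice. Its recursion, which squares a leakage probability at each scale, is modeled on the expansion method for private circuits of Ananth et al. (2018). Aronow & Lopatto (2026) use rough design densities in a related way for variance estimation.

## 2 METHODS

### 2.1 POPULATION-LEVEL DEVELOPMENT

Fix $1\le d<p$ and positive constants $\tau,r_S,R_S,p_{\min},\Lambda$. For $0\le q\le\min(\tau/2,1/4)$, let $\mathcal P_q$ be the class of models satisfying the following conditions.

1. $M\subset\mathbb R^p$ is a compact, connected $C^2$ manifold with boundary and reach at least $\tau$.
2. $\phi$ is an isometry from $M$, with its geodesic metric $d_M$, onto a convex set $S\subset\mathbb R^d$. The set $S$ contains a ball of radius $r_S$ and has diameter at most $R_S$. We write $\psi=\phi^{-1}$.
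3. The latent variable $Z\in S$ has law $P_Z$, with density at least $p_{\min}$ on $S$.
4. For every unit vector $u$, the density of $u^\top Z$ is at most $\Lambda$.
5. The observation $X$ satisfies $\|X-\psi(Z)\|\le q$.

The pairs $(Z_i,X_i)$, $1\le i\le n$, are i.i.d., and only the $X_i$ are observed. Every model covered by (1) belongs to $\mathcal P_0$ for suitable constants.

Let $M_q$ be the closed $q$-neighborhood of $M$, and let $\pi_M$ be the nearest-point projection onto $M$. As in Anonymous (2027), the target on $M_q$ is
$$f_0(x)=D_H\big(\phi(\pi_Mx),P_Z\big),\qquad D_H(z,P)=\inf_{\|u\|=1}P\{z':u^\top z'\ge u^\top z\}.$$
Constants $c,C>0$ may change from line to line. They depend only on $d,\tau,r_S,R_S,p_{\min},\Lambda$. Matrix norms are operator norms.

### 2.2 ISOMAP

The procedure uses only $n$, $d$ and $q$ as tuning information. Put
$$\delta=(n\log n)^{-1/d}+q^{1/2},\quad h=\delta^{49/50},\quad \rho=\delta^{5/6},\quad H_j=\delta^{\frac23(3/4)^{4-j}}\quad(0\le j\le4).$$
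Thus $H_0=\delta^{27/128}$, $H_{j+1}^3=H_j^4$ and $H_4^3=\delta^2$.

The first $\lfloor n/2\rfloor$ observations are the *base points*. From the others we form eight groups of size $\lfloor n/16\rfloor$, and keep an independent $\mathrm{Poisson}(n/32)$ number of points from each. If $\delta\ge1$, or if any operation in the procedure is undefined, we return $\hat\phi\equiv0$.

We compute coordinates by trilateration, as in landmark ISOMAP (de Silva & Tenenbaum, 2003). Given landmarks $a_0,\dots,a_d$ and estimated squared distances $E(x,a_k)$, set, for $1\le k,l\le d$,
$$b_k(x)=\frac{E(x,a_0)+E(a_k,a_0)-E(x,a_k)}2,\quad \hat G_{kl}=\frac{b_k(a_l)+b_l(a_k)}2,\quad Y(x)=\hat G^{-1/2}b(x).\tag{2}$$
Initially, $E$ is the squared shortest-path distance in the Euclidean neighborhood graph of radius $h^{1/3}$ on the base points. The initial landmarks are the base points that maximize $\det\hat G$.

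We then move the landmarks inward. In the coordinates $Y$, shrink their simplex by a factor of two about its centroid, and take the base point nearest to each new vertex. From now on $a_0,\dots,a_d$ denote these points.

### 2.3 SAMPLE-LEVEL IMPLEMENTATION

**Smoothing.** Suppose coordinates $Y$ are given on a set $\mathcal N$ of base points. To smooth at scale $H$, choose a maximal $H/4$-separated subset $\{x_i\}$ of $\mathcal N$. Among $d\times p$ matrices with $\|A\|\le1$, let $A_i$ minimize
$$\max\{\|Y(x)-Y(x_i)-A(x-x_i)\|:x\in\mathcal N,\ \|x-x_i\|\le H\}.$$
This is a convex program. With $0/0=0$, define
$$F(x)=\frac{\sum_i(H-\|x-x_i\|)_+\{Y(x_i)+A_i(x-x_i)\}}{\sum_i(H-\|x-x_i\|)_+}.\tag{3}$$
Let $F_0$ be the result of smoothing the initial coordinates of all base points at scale $H_0$.

**Anchors.** For each base point $x$, mark the base point whose image under $F_0$ is nearest to $(1-\rho)F_0(x)+\rho F_0(a_0)$. The *anchors* consist of the landmarks and a maximal $\rho$-separated set of marked points.

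**Extrapolated neighbors.** Let $\mathcal L_k(t)=\sum_{i=0}^k\binom ki(-t)^i/i!$ be the Laguerre polynomials. Define $L$, $Q$ and the weights $w_k$ by
$$L=\left\lceil\frac{\log(1/\delta)}{150\cdot2^d}\right\rceil,\quad Q=\sum_{k=0}^{L-1}(L-k)^2\mathcal L_k,\quad \frac{Q(t)^2}{\int_0^\infty Q(s)^2e^{-s}ds}=\sum_{k=1}^{2L-1}\frac{w_kt^{k-1}}{(k-1)!}.\tag{4}$$

Fix a map $F$, a location $v\in\mathbb R^d$ and one Poisson group. Partition $\mathbb R^d$ into the $2^d$ orthants at $v$, indexed by sign vectors $s$. In each orthant, order the observations with $\|F(X)-v\|\le h$ by this distance. Ties are broken by independent uniform marks attached to the observations. Call the $k$th observation $X_{s,k}$.

For any tuple $\mathbf k=(k_s)$, the point $v$ lies in the convex hull of the $F(X_{s,k_s})$, because every open halfspace with $v$ on its boundary misses an orthant. Let $(\alpha_s)$ be the convex weights of least Euclidean norm that represent $v$. Put
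$$I(\mathbf k)=\sum_s\alpha_sX_{s,k_s},\qquad \hat y(v)=\sum_{\mathbf k\in\{1,\dots,2L-1\}^{2^d}}\Big(\prod_sw_{k_s}\Big)I(\mathbf k).\tag{5}$$
This estimates the point of $M$ that $F$ sends to $v$.

**Refinement.** For $j=0,1,2,3$, put $F=F_j$ and $\theta=H_j^2$, and take two unused Poisson groups. For an anchor $x$ and a landmark $a$, let $v_0,\dots,v_N$ be equally spaced from $F(x)$ to $F(a)$, where $N=1\vee\lceil\|F(x)-F(a)\|/\theta\rceil$. For $0<i<N$, the two groups give estimates $\hat y_i,\hat y_i'$ by (5) at $v_i$. Set $\hat y_0=\hat y_0'=x$, $\hat y_N=\hat y_N'=a$, and
$$E(x,a)=N\sum_{i=0}^{N-1}\langle\hat y_{i+1}-\hat y_i,\ \hat y_{i+1}'-\hat y_i'\rangle.\tag{6}$$
Apply (2) to the anchors and smooth at scale $H_{j+1}$ to obtain $F_{j+1}$. The final embedding is $\hat\phi=F_4$.

## 3 CONVERGENCE RATE

We first bound the coordinate error and then transfer it to depth. Both statements are uniform, so they also apply to new observations.

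**Theorem 1 (Uniform coordinate rate)** *For every model in $\mathcal P_q$ and every $n\ge2$, the following holds with probability at least $1-C\exp(-\delta^{-c})$. There is a rigid transformation $T$ such that*
$$\|\hat\phi(x)-T(z)\|\le C\{(n\log n)^{-2/d}+q\}\quad\text{whenever } z\in S,\ \|x-\psi(z)\|\le q.$$

Smoothing turns a coordinate error of order $H^3$ into a derivative error of order $H^2$. Straight lines minimize energy, so this derivative error enters (6) only through its square, $H^4$. Four rounds reach $\delta^2$. The proof is in Appendix B.

Let $P_n^Z$ be the empirical law of the latent points. Let $R_n$ be the supremum of $|P_n^Z(A)-P_Z(A)|$ over halfspaces $A$. For any map $F:\mathbb R^p\to\mathbb R^d$, let $P_n^F$ be the empirical law of $F(X_1),\dots,F(X_n)$.

**Theorem 2 (Transfer to depth)** *Suppose $T$ is rigid and $\|F(x)-T(z)\|\le\eta$ whenever $z\in S$ and $\|x-\psi(z)\|\le q$. Then*
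$$\sup_{x\in M_q}|D_H(F(x),P_n^F)-f_0(x)|\le R_n+2\Lambda\eta.$$

This is the slab argument of Anonymous (2027) with a uniform input. No point has an exceptionally large error, so the power $2/3$ in that paper does not arise.

## 4 ISO-DEPTH FOR DATA NEAR MANIFOLDS

Anonymous (2027) also considers $X_i=\psi(Z_i)+\xi_i$, where $P(\|\xi_i\|>tb_n\mid Z_i)\le C_1e^{-C_2t^2}$ and $b_n\sqrt{\log n}\to0$. Its bound acquires the term $(b_n\sqrt{\log n})^{4/9}$, conditional on further graph-distance and network hypotheses.

For i.i.d. pairs, this model reduces to ours. Take $q=Kb_n\sqrt{\log n}$ with $C_2K^2\ge2$, and replace $\xi_i$ by zero when its norm exceeds $q$. The resulting model lies in $\mathcal P_q$ and has the same latent law. The training sample changes with probability at most $C_1/n$, and a test point changes with probability at most $C_1/n^2$. Extend $f_0$ outside $M_q$ by any function with values in $[0,1]$. Theorem 3 below then gives root mean square error
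$$O_p\{n^{-1/2}+(n\log n)^{-2/d}+b_n\sqrt{\log n}\}.$$
Neither additional hypothesis is needed, and the noise need not be centered.

## 5 OUT-OF-SAMPLE SCORING

Formula (3) defines $\hat\phi$ at every input. We therefore score a new observation, without refitting, by the negative of
$$\hat f(x)=D_H\big(\hat\phi(x),P_n^{\hat\phi}\big).$$

**Theorem 3 (Out-of-sample error)** *For every model in $\mathcal P_q$ and every $n\ge2$,*
$$\mathbb E\sup_{x\in M_q}|\hat f(x)-f_0(x)|\le C\{n^{-1/2}+(n\log n)^{-2/d}+q\}.$$

**Theorem 4 (Minimax lower bound)** *Suppose*

1. *either $d\le4$, or $d\ge5$ and $p\ge4d^2$;*
2. *$r_S\le1/2$ and $R_S\ge3$;*
3. *$p_{\min}$ is sufficiently small and $\Lambda$ is sufficiently large, in terms of $d$ only.*

*Let $X$ be an independent test observation. For all sufficiently large $n$,*
$$\inf_{\tilde f}\sup_{\mathcal P_q}\mathbb E|\tilde f(X)-f_0(X)|\ge c\{n^{-1/2}+(n\log n)^{-2/d}+q\},$$
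*where the infimum is over all estimators, including randomized ones.*

Root mean square error lies between the two losses in these theorems. Its minimax order is therefore determined as well. For $q=0$ and $d=2$, the bound improves from $(\log n/n)^{1/4}$ to $n^{-1/2}$. For $d=4$, it improves from $(\log n/n)^{1/6}$ to $n^{-1/2}$.

The main part of Theorem 4 uses two random families of flat manifolds with wrinkles of width $(n\log n)^{-1/d}$. Their coordinates differ by a smooth bend of size $(n\log n)^{-2/d}$. The sampling densities are coupled to the wrinkles so that the two laws of the data nearly agree. Appendix C gives the construction.

## 6 CONCLUSION AND LIMITATIONS

Iso-depth can be learned uniformly at rate $n^{-1/2}+(n\log n)^{-2/d}+q$. Under the conditions of Theorem 4, no estimator improves this by more than a constant factor. When $d\ge5$ and $q=0$, the same conditions and Theorem 2 show that the coordinate rate in Theorem 1 is optimal too.

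The upper bound concerns a new estimator. We do not claim it for a network fitted to ordinary ISOMAP depths. The logarithmic gain is asymptotic, our constants are not intended for practice, and we report no experiments.

For $d\ge5$, the geometric lower bound is proved only for $p\ge4d^2$. It uses rough densities with no common pointwise upper bound, as the assumptions of (1) permit. Smaller density classes may allow faster rates. The term $q$ is proved sharp for perturbations that need not be centered.

## REFERENCES

E. Aamari, C. Berenfeld, and C. Levrard. Optimal reach estimation and metric learning. *The Annals of Statistics*, 51(3), 2023.

P. Ananth, Y. Ishai, and A. Sahai. Private circuits: A modular approach. In *CRYPTO*, 2018.

Anonymous. Iso-depth learning for anomaly detection. Submission to ICLR, 2027.

E. Arias-Castro and P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478, 2020.

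E. Arias-Castro, A. Javanmard, and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *Journal of Machine Learning Research*, 21(15), 2020.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

M. Bernstein, V. de Silva, J. C. Langford, and J. B. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *Journal of Applied and Computational Topology*, 3, 2019.

V. de Silva and J. B. Tenenbaum. Global versus local methods in nonlinear dimensionality reduction. In *Advances in Neural Information Processing Systems 15*, 2003.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93, 1959.

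S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. arXiv:2005.10561, 2020.

J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63, 1956.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113(47), 2016.

R. J. Samworth. Optimal weighted nearest neighbour classifiers. *The Annals of Statistics*, 40(5), 2012.

J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290, 2000.

J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, 1975.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47(2), 2019.

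## A BACKGROUND

We use the following known results.

**(F1)** If a closed set $M$ has reach at least $\tau$, and $x,y\in M$ satisfy $\|x-y\|<2\tau$, then $d_M(x,y)\le2\tau\arcsin(\|x-y\|/2\tau)$ (Boissonnat et al., 2019, Theorem 1).

**(F2)** A closed set $M$ has reach at least $\tau$ if $\operatorname{dist}(y-x,\operatorname{Tan}(M,x))\le\|y-x\|^2/(2\tau)$ for all $x,y\in M$, where $\operatorname{Tan}$ is the tangent cone (Federer, 1959, Theorem 4.18).

**(F3)** A closed smooth Riemannian $d$-manifold has a smooth isometric embedding in $\mathbb R^{d(3d+11)/2}$ (Nash, 1956).

**(F4)** Halfspaces form a VC class, so $\mathbb ER_n\le Cn^{-1/2}$ (van der Vaart & Wellner, 1996).

**(F5)** The Laguerre polynomials are orthonormal for $e^{-t}dt$ on $[0,\infty)$, and $t\mathcal L_k=(2k+1)\mathcal L_k-k\mathcal L_{k-1}-(k+1)\mathcal L_{k+1}$.

**(F6)** A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded outside that interval by $|T_k|$, where $T_k$ is the Chebyshev polynomial.

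## B PROOFS OF THE UPPER BOUNDS

### B.1 NOTATION AND GEOMETRY

We may assume that $\delta$ is below any fixed small constant. Otherwise Theorems 1 and 3 hold by enlarging $C$. We have
$$q\le\delta^2,\qquad (nL)^{-1/d}\le C\delta,\qquad nh^d\ge\delta^{-1/100}.\tag{7}$$
The second inequality is immediate if $\delta\ge n^{-1/d}$, and otherwise follows from $L\ge c\log n$. It implies the third.

Call an event *negligible* if its probability is at most $C\exp(-\delta^{-c})$. A union of $\delta^{-C}$ such events is negligible. A Poisson count exceeds its group size with probability at most $Ce^{-cn}$, which is negligible. We may therefore treat the eight groups as independent Poisson processes.

By convexity, $S\cap B(z,t)$ contains a ball of radius $tr_S/R_S$ whenever $z\in S$ and $t\le R_S$. A union bound over an $h/2$-net and (7) show that, outside a negligible event, every point of $S$ is within $h$ of a latent base point. We fix such a base sample. For a base point $x$, write $z_x$ for its latent position.

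**Lemma 5** *The derivative $J=D\psi$ extends to $S$ and satisfies $J^\top J=I$. If $z,z'\in S$ and $t=\|z-z'\|$, then*
$$\|J(z')-J(z)\|\le Ct,\qquad \|J(z)^\top J(z')-I\|\le Ct^2,$$
$$\max(ct,\ t-Ct^3)\le\|\psi(z')-\psi(z)\|\le t.$$
*Consequently, $\psi(z')-\psi(z)=J(z)(z'-z)+r$, where $\|r\|\le Ct^2$ and $\|J(z)^\top r\|\le Ct^3$.*

**Proof** For chords shorter than $2\tau$, (F1) gives
$$t^2-\frac{t^4}{12\tau^2}\le\|\psi(z')-\psi(z)\|^2\le t^2.\tag{8}$$
For longer chords this also holds, since the left side is at most $3\tau^2$. The chord bounds follow from (8), (F1) and $t\le R_S$.

The parallelogram identity and (8) give
$$\|\psi(z+v)+\psi(z-v)-2\psi(z)\|^2\le\frac{4\|v\|^4}{3\tau^2}.$$
For each unit vector $e$, the function $\langle e,\psi\rangle$ is therefore both semiconvex and semiconcave, with constant $C$. Its gradient is $C$-Lipschitz. This proves the first bound on $J$, and (8) gives $J^\top J=I$.

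Differentiating $J^\top J=I$ and permuting indices gives $\langle\partial_{ij}\psi,\partial_k\psi\rangle=0$ almost everywhere. Hence $J(z)^\top\partial_iJ(y)=\{J(z)-J(y)\}^\top\partial_iJ(y)$ has norm at most $C\|y-z\|$. Thus $J(z)^\top J(\cdot)$ is $Ct$-Lipschitz on $S\cap B(z,t)$, which proves the second bound. Integration along the segment gives the last assertion. ∎

### B.2 STEP 1: INITIAL COORDINATES

We first record the stability of (2). Suppose the latent landmarks $z_0,\dots,z_d$ span a simplex of volume at least $c$. Let $V$ have columns $z_k-z_0$. With exact squared distances, (2) returns
$$(V^\top V)^{-1/2}V^\top(z_x-z_0),$$
which is a rigid image of $z_x$. The eigenvalues of $V^\top V$ lie in $[c,C]$. An error of at most $\eta\le c$ in $E$ therefore changes $Y$ by at most $C\eta$.

Put $r=h^{1/3}$. Divide the latent segment between two base points into at most $C/r$ pieces of length at most $r/2$. Replace each division point by a nearest latent base point. This gives a graph path whose length exceeds the latent distance by at most $Ch/r$.

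Conversely, take a shortest path with as few edges as possible. Any two consecutive edges have total length greater than $r$, since otherwise one edge could replace them. The path thus has at most $C/r$ edges. By Lemma 5, each edge understates its latent length by at most $C(r^3+q)$.

The graph distances consequently have uniform error $C(h/r+r^2)\le Ch^{2/3}\le CH_0^3$. Some tuple of base points spans latent volume at least $c$, so the tuple maximizing $\det\hat G$ does too. After a rigid alignment,
$$\|Y(x)-z_x\|\le CH_0^3\quad\text{for every base point }x.\tag{9}$$
The latent simplex lies in $S$. The landmarks obtained by shrinking it therefore span volume at least $c$ and lie at distance at least $c$ from $\partial S$.

### B.3 STEP 2(A): ERROR DUE TO SMOOTHING

Call $F$ an *$H$-chart* if, after a rigid change of latent coordinates, the map $g(z)=F(\psi(z))-z$ satisfies
$$\sup_S\|g\|\le CH^3,\qquad \operatorname{Lip}(g)\le CH^2,$$
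and $\|F(x)-F(\psi(z))\|\le Cq$ whenever $\|x-\psi(z)\|\le q$.

**Lemma 6** *Let $H_4\le H\le H_0$. Suppose the latent points of $\mathcal N$ form a $C\rho$-cover of $S$, and $\|Y(x)-z_x\|\le CH^3$ on $\mathcal N$. Then (3) is an $H$-chart.*

**Proof** Note that $q\le H^3$ and $\rho/H\le\delta^{1/6}$. Fix a center $x_i$, with latent position $z_i$, and put $J=J(z_i)$. By Lemma 5, the feasible matrix $J^\top$ has residuals at most $CH^3$. The same is true of $A_i$.

Write $A_i=BJ^\top+W$, where $B=A_iJ$ and $WJ=0$. For $x\in\mathcal N$ with $\|z_x-z_i\|\le H/2$, Lemma 5 gives
$$\|(B-I)(z_x-z_i)\|\le C(H^3+H^2\|W\|).$$
These latent points cover a ball of radius $cH$ to within $C\rho$. Taking differences in the leading singular direction of $B-I$ yields
$$\|B-I\|\le C(H^2+H\|W\|).$$
The constraint on $A_i$ says $BB^\top+WW^\top\preceq I$, so $\|W\|^2\le2\|B-I\|$. Together these inequalities give $\|W\|\le CH$ and $\|B-I\|\le CH^2$.

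Let $g_i(z)=Y(x_i)+A_i(\psi(z)-x_i)-z$. Where $\|\psi(z)-x_i\|\le2H$, we have
$$Dg_i(z)=BJ^\top J(z)-I+W\{J(z)-J\}=O(H^2),\qquad g_i(z)=O(H^3).$$
On $M_q$, the denominator of (3) is at least $H/2$. The centers are $H/8$-separated in latent coordinates, so at most $C$ weights are nonzero at any point. The normalized weights thus have local Lipschitz constant $C/H$. The product rule gives both bounds on $g$.

Finally, moving the input by at most $q$ changes each affine term by at most $q$. The change in the weights contributes at most $C(q/H)H^3$. ∎

By (9), $F_0$ is an $H_0$-chart. For a base point $x$, put $z^*=(1-\rho)z_x+\rho z_{a_0}$. The point $F_0(\psi(z^*))$ is within $C(H_0^2\rho+q)$ of the location used for marking. The marked point therefore has latent position within $C(H_0^2\rho+h)=o(\rho)$ of $z^*$.

It follows that the latent anchors form a $C\rho$-cover of $S$ and lie at distance at least $c\rho$ from $\partial S$. By separation, there are at most $C\rho^{-d}$ anchors.

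### B.4 STEP 2(B): BIAS OF THE EXTRAPOLATED NEIGHBORS

The $k$th arrival of a unit-rate Poisson process has density $e^{-t}t^{k-1}/(k-1)!$. By (4), the signed mixture
$$\mathcal K(t)=\sum_kw_k\frac{e^{-t}t^{k-1}}{(k-1)!}$$
is a probability density. The next lemma shows that it is concentrated at scale $1/L$.

**Lemma 7** *We have $\sum_kw_k=1$, $\sum_k|w_k|\le e^{3L}$, and $\int_0^\infty t^2\mathcal K(t)dt\le160L^{-2}$.*

**Proof** Integrating $\mathcal K$ gives the first assertion. Put $\beta_k=(L-k)_+^2$. By (F5), $\int Q^2e^{-t}dt=\sum_k\beta_k^2\ge L^5/5$. The coefficient of $\mathcal L_k$ in $tQ$ is
$$k(2\beta_k-\beta_{k-1}-\beta_{k+1})+\beta_k-\beta_{k+1}.$$
It is at most $4L$ in absolute value and vanishes for $k>L$. Hence $\int t^2Q^2e^{-t}dt\le32L^3$, which proves the third assertion.

Taking absolute values of coefficients turns $\mathcal L_k(t)$ into $\mathcal L_k(-t)$, and
$$\int_0^\infty\mathcal L_k(-t)\mathcal L_l(-t)e^{-t}dt=\sum_{i,j}\binom ki\binom lj\binom{i+j}i\le3^{k+l}.$$
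Therefore $\sum_k|w_k|\le9^L(\sum_k\beta_k)^2/\sum_k\beta_k^2\le L9^L\le e^{3L}$. ∎

**Lemma 8** *Let $F$ be a fixed $H$-chart with $\theta=H^2\in[\delta,H_0^2]$. Suppose $B(z,h)\subset S$, and put $v=F(\psi(z))$. There is a random vector $e$, depending only on the marked Poisson points with $F(X)\in B(v,h)$, such that*
$$\|\mathbb Ee\|\le C\theta^2,\qquad \|e\|\le C\delta^{-3/50}\theta^2.$$
*Outside a negligible event, $\hat y(v)$ is defined and equals $\psi(z)+e$.*

**Proof** Take one point $(Z_s,X_s)$ from each orthant, and put $R_s=\|F(X_s)-v\|$ and $R=\max_sR_s$. The chart bounds give
$$F(X_s)-v=Z_s-z+O(\theta\|Z_s-z\|+q).\tag{10}$$
Thus $\|Z_s-z\|\le C(R+q)$ and $\|\sum_s\alpha_s(Z_s-z)\|\le C(\theta R+q)$. Expanding $\psi$ at $z$ yields
$$\|I(\mathbf k)-\psi(z)\|\le C(\theta R+R^2+q)\le C\Big(\theta^2+\sum_sR_s^2\Big).\tag{11}$$

For $Cq\le r\le h$, consider the latent ball with center $z+rs/(2\sqrt d)$ and radius $r/(8\sqrt d)$. By (10), its observations map into orthant $s$, within distance less than $r$ of $v$. That part of the orthant therefore has Poisson intensity at least $cnr^d$. By (7), the event that some orthant has fewer than $2L-1$ points within distance $h$ is negligible.

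Define $e$ as the sum of $(\prod_sw_{k_s})\{I(\mathbf k)-\psi(z)\}$ over those tuples whose points exist. The last assertion follows because the weights sum to one. The bound on $\|e\|$ follows from (11), $h\le\delta^{-1/50}\theta$, and $\exp(3\cdot2^dL)\le C\delta^{-1/50}$.

To bound the mean, assign to each marked point in an orthant the intensity $t$ of the set of marked points that precede it. These values form a unit-rate Poisson process on an interval $[0,m_s]$. Given the values, each point has a law that depends only on its own value. The intensity bound above gives
$$R_s\le C\{q+(t/n)^{1/d}\}.$$
Different orthants are independent. Hence the conditional mean of $I(\mathbf k)-\psi(z)$, given the values $\mathbf t=(t_s)$ of its points, is a function $\bar e(\mathbf t)$ that does not depend on $\mathbf k$. Summing the arrival densities gives
$$\mathbb Ee=\int_{\prod_s[0,m_s]}\bar e(\mathbf t)\prod_s\mathcal K(t_s)\,d\mathbf t.$$
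Since $\mathcal K$ is a probability density, (11), Jensen's inequality, Lemma 7 and (7) imply
$$\|\mathbb Ee\|\le C\theta^2+Cn^{-2/d}\int_0^\infty t^{2/d}\mathcal K(t)dt\le C\{\theta^2+(nL)^{-2/d}\}\le C\theta^2.\qquad∎$$

### B.5 STEP 2(C): ERROR OF THE SQUARED DISTANCES

**Lemma 9** *Let $F$ and $\theta$ be as in Lemma 8. For an anchor $x$ and a landmark $a$, outside a negligible event, (6) satisfies*
$$\big|E(x,a)-\|z_x-z_a\|^2\big|\le C\theta^2.$$

**Proof** We first locate the nodes. Put $t=i/N$ and $\bar z_i=z_x+t(z_a-z_x)$. By convexity, $\bar z_i$ is at distance at least $c(t+\rho)$ from $\partial S$. The chart bounds give
$$\|\bar z_i+g(\bar z_i)-v_i\|\le C(\theta t+q).$$
The contraction $z\mapsto v_i-g(z)$ therefore has a fixed point $z_i$ within $C(\theta t+q)$ of $\bar z_i$. This point satisfies $F(\psi(z_i))=v_i$ and $B(z_i,h)\subset S$. Since $F\circ\psi$ is bi-Lipschitz, $z_0=z_x+O(q)$ and $z_N=z_a+O(q)$.

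Write $y_i=\psi(z_i)$, and let $\Delta$ denote forward differences. We have $N\le C/\theta$, $\|\Delta z_i\|\le C\theta$, and
$$\Delta z_i=(v_N-v_0)/N+O(\theta^2).$$
Lemma 5 gives $\|\Delta y_i-\Delta y_{i-1}\|\le C\theta^2$. By (8),
$$\begin{aligned}N\sum_i\|\Delta y_i\|^2&=\|z_N-z_0\|^2+N\sum_i\Big\|\Delta z_i-\frac{z_N-z_0}N\Big\|^2+O(N^2\theta^4)\\&=\|z_a-z_x\|^2+O(\theta^2).\end{aligned}$$

For $0<i<N$, let $e_i,e_i'$ be the vectors of Lemma 8 for the two groups. At the endpoints, let $e_i=e_i'=\hat y_i-y_i=O(q)$. Outside a negligible event, summation by parts gives
$$E(x,a)-N\sum_i\|\Delta y_i\|^2=\sum_{i=0}^{N-1}V_i+O(q),$$
$$V_i=N\langle\Delta e_i,\Delta e_i'\rangle-N\mathbf 1\{i>0\}\langle\Delta y_i-\Delta y_{i-1},e_i+e_i'\rangle.$$
The groups are independent, so Lemma 8 gives $|\mathbb EV_i|\le C\theta^3$. It also gives $|V_i|\le C\delta^{-6/50}\theta^3$.

If $N=1$, nothing is random and the proof is complete. Otherwise, consecutive nodes are at least $\theta/2$ apart. Split the indices into residue classes modulo $m=\lceil C\delta^{-1/50}\rceil$. Within a class, the $V_i$ depend on disjoint parts of the Poisson processes and are independent. By Hoeffding's inequality, a class sum differs from its mean by more than $\theta^2/m$ with probability at most
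$$2\exp(-c\delta^{14/50}/\theta).$$
This is negligible because $\theta\le\delta^{27/64}$. Summing over the classes proves the lemma. ∎

### B.6 STEP 3: OVERALL OUT-OF-SAMPLE ERROR BOUND

**Proof of Theorem 1** Suppose $F_j$ is an $H_j$-chart, where $j\le3$. Then $H_j^2\in[\delta,H_0^2]$, and the next two groups are independent of $F_j$. Lemma 9 and a union bound give error at most $CH_j^4=CH_{j+1}^3$ for all anchor–landmark pairs. By the stability of (2) and Lemma 6, $F_{j+1}$ is an $H_{j+1}$-chart. After four rounds, the uniform error is at most $C(H_4^3+q)\le C\delta^2$. ∎

**Proof of Theorem 2** By rigid invariance, take $T$ to be the identity. Let $x\in M_q$ and $z=\phi(\pi_Mx)$. For every unit vector $u$,
$$P_n^Z\{u^\top Z\ge u^\top z+2\eta\}\le P_n^F\{y:u^\top y\ge u^\top F(x)\}\le P_n^Z\{u^\top Z\ge u^\top z-2\eta\}.$$
Both outer terms are within $R_n+2\Lambda\eta$ of $P_Z\{u^\top Z\ge u^\top z\}$. Take the infimum over $u$. ∎

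**Proof of Theorem 3** Combine Theorems 1 and 2 with (F4). Depths lie in $[0,1]$, so the exceptional event contributes at most $C\exp(-\delta^{-c})\le C\delta^2$. ∎

## C PROOF OF THE LOWER BOUND

Auxiliary symbols from Section 2.3 and Appendix B, including $\delta$, are redefined in this appendix.

### C.1 REDUCTION TO TESTING

Consider two priors on $\mathcal P_q$. Let $\mathbb Q_0,\mathbb Q_1$ be the resulting laws of the training sample together with the test point $X$. Suppose there are a fixed set $\mathcal G$, a fixed function $t$, and numbers $\Delta,c_0>0$ with these properties:

- on $\{X\in\mathcal G\}$, we have $f_0(X)\ge t(X)+\Delta$ under prior 0 and $f_0(X)\le t(X)-\Delta$ under prior 1;
- $\mathbb Q_1(X\in\mathcal G)\ge c_0$ and $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le c_0/2$.

For an estimator $\tilde f$, put $A=\{X\in\mathcal G,\ \tilde f(X)<t(X)\}$. Then
$$\mathbb Q_0(A)+\mathbb Q_1(\{X\in\mathcal G\}\setminus A)\ge c_0/2.$$
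Each of these events forces an error of at least $\Delta$ under its prior. The minimax risk is therefore at least $c_0\Delta/4$. It suffices to apply this separately to the three terms of the rate.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and put $G=\{x:\|x\|\le1/2,\ x_1\ge1/4\}$. Let $D_0$ be the depth of the uniform law on $\mathbb B$. For $x\in G$ and $u=x/\|x\|$, the value $D_0(x)$ is the uniform measure of the cap $\{x'\in\mathbb B:u^\top(x'-x)\ge0\}$. Note that $u_1\ge1/2$.

**The term $n^{-1/2}$.** On the flat ball in $\mathbb R^p$, compare the uniform density with the density proportional to $1-sx_1$. The integral of $x_1'$ over the cap is $u_1$ times the integral of $u^\top x'$, and is at least $c$. Depth on $G$ thus decreases by at least $cs$. The $\chi^2$ divergence is at most $s^2$, so we may take $s=c'n^{-1/2}$.

**The term $q$.** Let $X$ be uniform on $\mathbb B$. Compare $M=\mathbb B$ and $\psi(Z)=X$ with $M=\mathbb B-qe_1$ and $\psi(Z)=X-qe_1$. The observation laws agree. On $G$, the second target is $D_0(x+qe_1)\le D_0(x)-cq$.

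This proves Theorem 4 for $d\le4$. In the rest of the appendix, $d\ge5$ and all models lie in $\mathcal P_0\subset\mathcal P_q$.

### C.2 STEP 1: HIDING A SLOPE ON A LATTICE

Give the torus $(\mathbb Z/N\mathbb Z)^d$ its $\ell^1$ distance $|\cdot|_1$. A *probe experiment* with slope $K$ and floor $\epsilon$ consists of a random pair $(U,\kappa)$. Here $U$ is an integer-valued $K$-Lipschitz function, and $\kappa_v\in[\epsilon,1]$ for each site $v$. Given this pair, sites are opened independently with probabilities $\kappa_v$.

The *record* consists of the opened set $O$ and the differences $U(v+y)-U(v)$ for $v\in O$ and $\|y\|_\infty\le2$. Let $x_v\in[-2,2)^d$ represent $4v/N$.

**Lemma 10** *There are $\epsilon_0=\epsilon_0(d)\in(0,1/2)$ and integers $\ell_*=n^{o(1)}$ with the following property. If $N$ is a multiple of $4\ell_*$ and $N^d\le n^2$, there are two probe experiments, indexed by $\omega\in\{0,1\}$, with slope $K_0=2^{d+2}$ and floor $\epsilon_0$, such that*

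1. *the laws of their records are within total variation distance $1/n$;*
2. *$|U(v)+\omega aN\|x_v\|^2|\le n^{o(1)}$ uniformly, for a nonrandom $a\in[K_0/32,K_0/16]$;*
3. *in each experiment, $O$ is marginally independent across the blocks of side $\ell_*$, and all sites have the same probability of being opened.*

The proof uses a criterion for extracting independent openings from a random set.

**Lemma 11** *Let $P$ be a law on subsets of an $m$-element set, with density $W$ relative to independent $\mathrm{Bernoulli}(\beta)$ selection, where $0<\beta<1$. Suppose $\Gamma\ge1$ and $W(A')\le\Gamma W(A)$ whenever $A'\subset A$. If $\epsilon\le\beta/(4m\Gamma)$, then $P$ is a mixture of product laws whose selection probabilities lie in $\{\epsilon,1\}$.*

**Proof** Taking the union with an independent $\mathrm{Bernoulli}(\epsilon)$ set acts on laws by a tensor product of invertible stochastic matrices. The preimage of $P$ has total mass one and assigns to $A$ the mass
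$$(1-\epsilon)^{|A|-m}\sum_{A'\subset A}P(A')\Big(\frac{-\epsilon}{1-\epsilon}\Big)^{|A\setminus A'|}.$$
We have $P(A')\le\Gamma\beta^{-|A\setminus A'|}P(A)$. The sum is therefore at least
$$P(A)\big[1-\Gamma\{(1+2\epsilon/\beta)^m-1\}\big]\ge P(A)\big[1-\Gamma(e^{1/(2\Gamma)}-1)\big]\ge0.$$
Thus the preimage is a probability law. ∎

**Proof of Lemma 10** We pass from coarse lattices to fine ones. Each passage raises the floor without making the records easier to distinguish.

*Parameters.* At level $j\ge0$, put
$$K_j=2^d(j+2)^2,\qquad r_i=2d(3K_j)^{2^d-i}\quad(0\le i\le2^d),$$
$$\ell_j=3r_0K_{j+1},\qquad s_j=3r_0(K_j-2^d),\qquad m_j=\ell_j^d,$$
$$B_j=(2K_jr_0+1)^{(2r_0+1)^d},\qquad \Gamma_j=m_jB_j.$$
Define $\epsilon_{j+1}=(4m_j^2\Gamma_j\epsilon_j)^2$, starting from
$$\log\epsilon_0=-1-\sum_{j\ge0}2^{-j}\log(4m_j^2\Gamma_j).$$
The series converges because the logarithms grow polynomially in $j$. The recursion gives $\epsilon_j\le\exp(-2^j)$. Let $J=\lceil\log_2(3\log n)\rceil$ and $\ell_*=\prod_{j<J}\ell_j$. Then $\epsilon_J\le n^{-3}$ and $\ell_*=\exp\{O(J\log J)\}=n^{o(1)}$. The torus at level $j$ has side $N_j=N/\prod_{i<j}\ell_i$.

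*The coarsest level.* At level $J$, take $\kappa\equiv\epsilon_J$ and
$$U(v)=\lfloor-\omega K_JN_J\|x_v\|^2/16\rfloor,$$
where $x_v$ is defined using $N_J$. This function is $K_J$-Lipschitz. With probability at least $1-1/n$ no site is opened, so the records are within distance $1/n$.

*Repainting.* Let $W$ be an integer-valued $K$-Lipschitz function, with $K<K_j$ an integer. Let $V$ be the $\ell^1$ ball of radius $r\le r_0$ about a site $v$. Choose $f$ uniformly among the integer-valued $K$-Lipschitz functions on $V$ that vanish at $v$. There are at most $B_j$ choices. Form the McShane extensions
$$f_+(y)=\min_{y'\in V}\{f(y')+(K+1)|y-y'|_1\},\qquad f_-(y)=\max_{y'\in V}\{f(y')-(K+1)|y-y'|_1\}.$$
To *repaint* at $v$ with radius $r$, replace $W$ by the pointwise median of $W(v)+f_-$, $W$ and $W(v)+f_+$. The result has three properties.

- It is $(K+1)$-Lipschitz, equals $W(v)+f$ on $V$, and differs from $W$ by at most $2Kr$.
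- It equals $W$ at distances $t\ge2K_jr$ from $v$, since there $(K+1)(t-r)-Kr\ge Kt$.
- It equals $W$ everywhere if $f=W-W(v)$ on $V$. This has probability at least $1/B_j$.

*From level $j+1$ to level $j$.* Let $(U^+,\kappa^+,O^+)$ be the coarse experiment. Let $\tilde U^+$ be the multilinear interpolant of $U^+$, and put
$$U^0(v)=\lfloor s_j\tilde U^+(v/\ell_j)\rfloor.$$
This function is $(K_j-2^d)$-Lipschitz. A coarse site $b$ corresponds to the block $\ell_jb+\{0,\dots,\ell_j-1\}^d$.

Put $\beta=4m_j\Gamma_j\epsilon_j<1$, and let $\sigma$ be $\mathrm{Bernoulli}(\beta)$ selection in a block. Independently across blocks, draw a set $O_b$ from $\sigma$ conditioned on $|O_b|\ge2$ if $b\in O^+$, and conditioned on $|O_b|\le1$ otherwise. Let $O=\bigcup_bO_b$.

Color the blocks by the $2^d$ parity classes of $b$. At stage $i=1,\dots,2^d$, take each block of color $i$ with $O_b\ne\emptyset$. Repaint $U^{i-1}$ at a uniformly chosen site of $O_b$, with radius $r_i$ and $K=K_j-2^d+i-1$. The change is confined to the $r_0$-neighborhood of the block. For blocks of one color, these neighborhoods are disjoint and nonadjacent. Call the result $U^i$. The final function $U=U^{2^d}$ is $K_j$-Lipschitz.

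*The fine record can be simulated from the coarse record.* Given $O^+$, draw the sets $O_b$, the repainting sites and the functions $f$. Their laws involve neither $U^+$ nor $\omega$.

Suppose $U^{i-1}$ is known up to an additive constant within distance $r_{i-1}$ of a site $v$. Then so is $U^i$ within distance $r_i$. Indeed, any repainting that reaches this ball is centered within $(2K_j+1)r_i\le r_{i-1}$ of $v$, and repainting commutes with adding constants.

Now let $v\in O_b$. If $b\in O^+$, the coarse record gives $U^0$ up to a constant within distance $r_0$ of $v$. Otherwise $O_b=\{v\}$. If $b$ has color $i$, then $U^i-U^i(v)$ equals the simulated function $f$ within distance $r_i$. In both cases we recover $U-U(v)$ within distance $r_{2^d}=2d$, which includes the recorded differences. Hence the total variation distance between the records does not increase.

*The fine pair $(U,O)$ comes from a probe experiment with floor $\epsilon_j$.* Given $(U^+,\kappa^+)$, the sets $O_b$ are independent. Put $e=\sigma(|O_b|\ge2)$, so that $e\le(m_j\beta)^2=\epsilon_{j+1}\le\kappa_b^+$. The density of $O_b$ relative to $\sigma$ is $(1-\kappa_b^+)/(1-e)$ on sets of size at most one, and $\kappa_b^+/e$ on larger sets. It is increasing under inclusion.

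Condition also on $U^1,\dots,U^{2^d}$. The likelihood of these functions factors as $\prod_bW_b(O_b)$. For a block of color $i$, the factor $W_b(A)$ is the probability that its repainting turns $U^{i-1}$ into $U^i$ on its $r_0$-neighborhood when $O_b=A$. For nonempty $A$,
$$W_b(A)=|A|^{-1}\sum_{v\in A}W_b(\{v\}).$$
Moreover, $W_b(\emptyset)$ is zero or one. If it is one, every $W_b(\{v\})$ is at least $1/B_j$. Thus $W_b(A')\le\Gamma_jW_b(A)$ for $A'\subset A$.

The sets $O_b$ remain independent under this conditioning, and each satisfies Lemma 11 with $\epsilon=\epsilon_j$. Drawing the mixing variables of that lemma gives the required probabilities $\kappa_v$.

*The finest level.* Iteration proves assertion 1. Assertion 3 holds because the opened sets are drawn independently within each coarsest block, from laws invariant under permutations of a block.

The quadratic part of $U$ is multiplied by $\prod_{j<J}s_j$. Its coefficient at level zero is
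$$a=\frac{K_J}{16}\prod_{j<J}\frac{s_j}{\ell_j}=\frac{K_0}{16}\prod_{j<J}\Big(1-\frac1{(j+2)^2}\Big)\in[K_0/32,K_0/16].$$
Let $\eta_j$ be the largest deviation from the quadratic part at level $j$. Then $\eta_J\le1$. Interpolation, rounding and repainting give
$$\eta_j\le s_j(\eta_{j+1}+dK_{j+1})+1+2^{d+1}K_jr_0.$$
All coefficients are polynomial in $j$, so $\eta_0\le\exp\{O(J\log J)\}=n^{o(1)}$. ∎

### C.3 STEP 2: EXACTLY FLAT MANIFOLDS

Put $k=\lceil3\log_2n\rceil$. Let $N$ be the least multiple of $4\ell_*$ with $N^d\ge C_*nk$, where $C_*$ is a large constant. Set
$$\delta=4/N\asymp(n\log n)^{-1/d}.$$
The cell of a site $v$ is $x_v+[0,\delta)^d$.

**Lemma 12** *For large $n$, each function $U$ from Lemma 10 gives smooth embeddings $\Psi:\mathbb B\to\mathbb R^p$ and $\Phi:\mathbb B\to\mathbb R^d$ such that*

1. *$M=\Psi(\mathbb B)$, $S=\Phi(\mathbb B)$ and $\phi=\Phi\circ\Psi^{-1}$ satisfy conditions 1 and 2 of the model;*
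2. *on the cell of $v$, the map $\Psi$ is determined by $v$ and the differences recorded when $v$ is opened, and its first $d$ coordinates are a fixed multiple of $x$;*
3. *$\|D\Phi-I\|\le C\delta^2$, and $\Phi(x)=x-\omega\gamma\delta^2\|x\|^2e_1+o(\delta^2)$ uniformly, for a nonrandom $\gamma\in[c,C]$.*

**Proof** Extend $U$ periodically, and let $\tilde U$ be its multilinear interpolant on $\mathbb R^d$. Put $s=1/(8dK_0)$. For $0\le l\le d$, take the cubic grid of side $s$ shifted by $ls(1,\dots,1)/(d+1)$. Every point is interior to a cube of at least one grid. We can therefore fix a smooth $s\mathbb Z^d$-periodic partition of unity $\chi_0,\dots,\chi_d$, with $\chi_l$ vanishing near the faces of grid $l$.

Let $o_l(y)$ be the center of the cube of grid $l$ that contains $y$. Define
$$\zeta_l(y)=\chi_l(y)\exp\{2\pi i\tilde U(o_l(y))\},\qquad \zeta=\sum_l\zeta_l.$$
Each phase is within $\pi/4$ of $2\pi\tilde U(y)$. Hence $\zeta=re^{iw}$ for smooth functions $r,w$ with
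$$2^{-1/2}\le r\le1,\qquad |w-2\pi\tilde U|\le\pi/4.$$
Their first two derivatives are bounded in terms of $d$. Also $|\mathrm d\zeta_l|^2=\mathrm d\chi_l^2$, which does not depend on $U$.

Put $g_*=4(d+1)\sum_l\mathrm d\chi_l^2$. Choose $K=K(d)$ so that $K|\mathrm dy|^2-\mathrm dy_1^2-g_*$ is positive definite. By (F3), this metric is induced by a fixed smooth periodic map $\Theta$. Write $b(r)=(r^2-1/4)^{1/2}$, and note that $b'(r)^2\le2$ on $[2^{-1/2},1]$. For a small constant $\alpha\in(0,1]$, let $F$ have the following components.

| Component | Induced metric |
|---|---|
| $e^{i(y_1+w)}$ | $\mathrm dy_1^2+2\,\mathrm dy_1\mathrm dw+\mathrm dw^2$ |
| $\alpha\delta e^{iw}$ | $\alpha^2\delta^2\,\mathrm dw^2$ |
| $\big(b(r)e^{2iw},\ \int_1^r\sqrt{4-b'(t)^2}\,dt\big)$ | $4\lvert\mathrm d\zeta\rvert^2-\mathrm dw^2$ |
| $2\sqrt{d+1}\,\big(\zeta_l-\zeta/(d+1)\big)_{l=0}^d$ | $g_*-4\lvert\mathrm d\zeta\rvert^2$ |
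| $\Theta$ | $K\lvert\mathrm dy\rvert^2-\mathrm dy_1^2-g_*$ |

The total is $K|\mathrm dy|^2+2\,\mathrm dy_1\mathrm dw+\alpha^2\delta^2\mathrm dw^2$. Thus
$$\Psi(x)=\big(\sqrt{1-K\alpha^2\delta^2}\,x,\ \alpha\delta^2F(x/\delta)\big),\qquad \Phi(x)=x+\alpha^2\delta^3w(x/\delta)e_1$$
satisfy $D\Psi^\top D\Psi=D\Phi^\top D\Phi$ exactly. The map $\Psi$ has $(3d^2+17d+18)/2\le4d^2$ real coordinates. We pad it with zeros.

We have $\|D\Phi-I\|\le C\delta^2$ and $\|D^2\Phi\|\le C\delta$. Lemma 10 gives assertion 3 with $\gamma=8\pi a\alpha^2$. For large $n$, the map $\Phi$ is a diffeomorphism of $\mathbb R^d$, and $\|\Phi^{-1}(z)\|^2$ has positive definite Hessian on $2\mathbb B$. Its sublevel set $S$ is convex, contains $\mathbb B/2$, and has diameter at most three. Since $\phi$ preserves lengths of curves, it is an isometry onto $S$.

Next, $\|D^2\Psi\|\le C\alpha$ and $\|\Psi(x')-\Psi(x)\|\ge\|x'-x\|/2$, with $C$ depending only on $d$. For $x,x'\in\mathbb B$, the vector $D\Psi(x)(x'-x)$ lies in the tangent cone at $\Psi(x)$. Taylor's formula and (F2) give reach at least $c/\alpha$. Choose $\alpha$ so that this exceeds $\tau$. This proves assertion 1.

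Finally, $F(y)$ is a function of $y$ and the values $\zeta_l(y)$. On $v+[0,1)^d$, these use $U$ only within sup-distance two of $v$. They do not change when an integer is added to $U$. This proves assertion 2. ∎

### C.4 STEP 3: DENSITIES BOUNDED BELOW

Sampling only from opened cells would violate the lower bound on the density. We remove this defect by a variant of the moment matching of Wu & Yang (2019).

**Lemma 13** *For $k\ge2$, there are probability laws $\mu$ on $[\epsilon_0/5,k^2]$ and $\nu$ on $[1,k^2]$ such that $\mu$ and $(1-\epsilon_0)\delta_{\{0\}}+\epsilon_0\nu$ have the same first $k$ moments. The mean of $\nu$ is at most two. Here $\delta_{\{t\}}$ is the point mass at $t$.*

**Proof** Put $t_0=\epsilon_0/5$. By (F6), evaluation at $t_0$ on polynomials of degree at most $k$, with the supremum norm on $[1,k^2]$, has norm at most
$$T_k\Big(\frac{k^2+1}{k^2-1}\Big)=\frac12\Big\{\Big(\frac{k+1}{k-1}\Big)^k+\Big(\frac{k-1}{k+1}\Big)^k\Big\}\le5.$$
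By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[1,k^2]$ of total variation at most five. Multiply this measure by $t_0/t$ to obtain $\sigma=\sigma_+-\sigma_-$. Then
$$\int t^i\,d\sigma=t_0^i\quad(1\le i\le k),\qquad \int d|\sigma|\le\int t\,d|\sigma|\le\epsilon_0.$$
Let $s_\pm$ be the masses of $\sigma_\pm$. Choose $g\ge0$ with $s_++g=\epsilon_0(1+s_-+g)$, and put
$$\mu=\frac{\delta_{\{t_0\}}+\sigma_-+g\delta_{\{1\}}}{1+s_-+g},\qquad \nu=\frac{\sigma_++g\delta_{\{1\}}}{s_++g}.$$
The moments match. The mean of $\nu$ is at most $(\epsilon_0+g)/(s_++g)\le2$. ∎

Draw $(U,\kappa)$ from experiment $\omega$ of Lemma 10. Given this pair, draw independent variables
$$\lambda_v\sim\frac{1-\kappa_v}{1-\epsilon_0}\,\mu+\frac{\kappa_v-\epsilon_0}{1-\epsilon_0}\,\nu.\tag{12}$$
Let $\lambda(x)=\lambda_v$ on the cell of $v$. Observe the image under $\Psi$ of a Poisson process on $\mathbb B$ with intensity $\lambda(x)/(20k\delta^d)$.

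The law (12) has the same first $k$ moments as $(1-\kappa_v)\delta_{\{0\}}+\kappa_v\nu$. Every cell has Poisson mean at most $k/20$. Expanding the Poisson probabilities in powers of the mean shows that exchanging these two laws changes the law of a cell count by at most
$$\sum_{j>k}\frac{(k/10)^j}{j!}\le\sum_{j>k}(e/10)^j\le2^{-k}$$
in total variation. Given the counts, the locations are uniform within the cells under both laws.

After the exchange in every cell, the observations can be simulated from the probe record. One draws intensities from $\nu$ in the opened cells and applies assertion 2 of Lemma 12. The two original observation laws are therefore within total variation distance
$$n^{-1}+2N^d2^{-k}=o(1).\tag{13}$$

### C.5 STEP 4: OVERALL LOWER BOUND

Let $P_\lambda$ be the probability law on $\mathbb B$ with density proportional to $\lambda$. The model has $X=\Psi(x)$ and $Z=\Phi(x)$, where $x\sim P_\lambda$. It remains to check the density conditions and to separate the depths.

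**The design is nearly uniform.** Let $m_\nu$ be the mean of $\nu$. Then $\mathbb E(\lambda_v\mid U,\kappa)=m_\nu\kappa_v$. By Lemma 10, all $\lambda_v$ have a common mean $\bar\lambda\in[\epsilon_0,2]$.

Fix a Borel set $A\subset[-2,2)^d$, and let $a_v\le\delta^d$ be its volume in the cell of $v$. Then
$$\int_A\lambda-\bar\lambda\operatorname{Leb}(A)=\sum_va_v(\lambda_v-m_\nu\kappa_v)+m_\nu\,\mathbb E\Big[\sum_va_v\{\mathbf 1_O(v)-\mathbb E\mathbf 1_O(v)\}\Bigm|U,\kappa\Big].$$
By Hoeffding's lemma, the first term is sub-Gaussian with variance proxy $Ck^4\delta^d$. The sum inside the conditional expectation has independent block contributions, so its variance proxy is $C(\ell_*\delta)^d$. Conditional Jensen's inequality preserves this bound. Since $d\ge5$, a total deviation above $\delta^{9/4}$ has probability at most $C\exp(-n^c)$.

Consider halfspaces intersected with the cube, together with the sets
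$$\{x\in\mathbb B:u^\top x-b\|x\|^2\ge t\},\qquad \|u\|=1,\quad 0\le b\le1/4.\tag{14}$$
Their defining functions have derivative at least $1/2$ in direction $u$. Discretizing the parameters thus gives polynomially many brackets, each with volume gap at most $\delta^3$. With probability tending to one,
$$\int_A\lambda=\bar\lambda\operatorname{Leb}(A)+O(\delta^{9/4})\tag{15}$$
uniformly over all these sets. Condition both priors on this event. This changes (13) by $o(1)$.

**The models belong to $\mathcal P_0$.** We have $\lambda\ge\epsilon_0/5$, and $\int_{\mathbb B}\lambda$ is bounded above and below in terms of $d$. The density of $Z$ is therefore at least a positive constant depending only on $d$.

Let $I$ be an interval of length $t\le\delta$, and let $u$ be a unit vector. The set $\{x\in\mathbb B:u^\top\Phi(x)\in I\}$ meets each line parallel to $u$ in length at most $2t$. Its volume in any cell is at most $Ct\delta^{d-1}$. The cells that meet it lie in a slab of width $C\delta$, so (15) bounds their sum of $\lambda_v\delta^d$ by $C\delta$. Its probability is consequently at most $Ct$, with $C$ depending only on $d$ for large $n$. This proves condition 4.

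**The samples are indistinguishable.** The total Poisson intensity is at least $cN^d/k\ge2n$ when $C_*$ is large. With probability $1-o(1)$ there are at least $n+1$ points. Selecting $n+1$ of them at random gives an i.i.d. training sample and test point. By (13), $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)=o(1)$.

**The depths are separated.** Let $D_\omega(x)$ be the infimum, over unit vectors $u$, of the uniform measure of
$$\{x'\in\mathbb B:u^\top(x'-x)\ge\omega\gamma\delta^2u_1(\|x'\|^2-\|x\|^2)\}.\tag{16}$$
For $\omega=0$ this agrees with the earlier definition. Up to null sets, each set (16) is of the form (14) or is the complement of such a set. Assertion 3 of Lemma 12 and (15) therefore give
$$f_0(\Psi(x))=D_\omega(x)+o(\delta^2)$$
uniformly.

For $x\in G$ and $\omega=1$, choose $u=x/\|x\|$ and put $b=\gamma\delta^2u_1\ge c\delta^2$. The inequality in (16) becomes
$$(1-2b\|x\|)\,u^\top(x'-x)\ge b\|x'-x\|^2.$$
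This set lies inside the cap that defines $D_0(x)$. It misses the part of that cap where
$$0\le u^\top(x'-x)<b/16,\qquad 1/4\le\|x'-x\|\le1/2,$$
which has volume at least $cb$. Hence $D_1(x)\le D_0(x)-c_1\delta^2$ on $G$, for a constant $c_1>0$.

The first $d$ coordinates of an observation determine $x$ by the same rule in every model. Apply Section C.1 with $\mathcal G=\{x\in G\}$, threshold $D_0(x)-c_1\delta^2/2$, and $\Delta=c_1\delta^2/4$. The minimax risk is at least $c\delta^2\ge c(n\log n)^{-2/d}$. This completes the proof of Theorem 4. ∎
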